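# A Common Exponential Lower Bound for Simplex Rules with Occasional Greedy or Random Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k$ and $r$, there is a linear program of dimension $4k-2$ and size polynomial in $k$ and $r$ on which the simplex method makes at least $2^k-1$ pivots whenever one of every $r$ consecutive pivots follows Dantzig's rule, greatest improvement, or steepest edge. All other pivots may be chosen with unlimited computation and full knowledge of the program. The same bound holds for every rule that never keeps an eligible variable waiting for $r$ pivots and, with high probability, for every rule perturbed by random pivots. With $n$ inequalities and any $\theta<1/4$, greedy or random pivots at rate $n^{-\theta}$ already force $2^{n^{\Omega(1)}}$ pivots. In contrast, in discounted Markov decision processes and turn-based games, control of two of every three switches gives linearly many switches.

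## 1 Introduction

The classical greedy pivot rules take exponentially many steps in the worst case, and alternating among them need not help. Disser and Mosis [9] prove this for combinations of Dantzig's rule, Bland's rule, and greatest improvement. Qiao and Yao [15] prove it for adaptive combinations of Dantzig's rule and greatest improvement in deterministic discounted games. In both results, every step is made by a rule that is slow on its own. The usual way to repair a heuristic, however, is to interleave it with a good method. If a polynomial pivot rule exists, can it afford an occasional greedy pivot, or an occasional random one?

In games it can. One switch changes the Hamming distance to an optimal strategy by at most one, and some improving switch always decreases that distance. On a general polytope, an improving pivot can greatly increase the length of the shortest improving path to the optimum. The construction below makes such losses recur exponentially often, however the remaining pivots are chosen.

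The construction places a three-dimensional gate on each higher bit of a binary counter. A bit can change only after its gate has been traversed. Every gate has a short route, but unless all lower bits are finished, a rare greedy or random pivot diverts the path onto a long route. Before that route ends, the two lowest bits change the objective seen by the gate, and a few more such pivots erase the progress made.

### 1.1 Main contributions

**A property of all short paths.** Theorem 3.1 constructs linear programs on which every short improving path passes over one fixed variable for $r$ consecutive pivots. Throughout those pivots, that variable beats the chosen one in reduced cost, in steepness, and in objective gain. The theorem concerns paths, so it assumes nothing about the information, memory, or running time of a rule.

**Greedy rules cannot be safeguarded.** No polynomial pivot rule makes a Dantzig, greatest-improvement, or steepest-edge pivot once in every $n^\theta$ steps, for any fixed $\theta<1/4$ (Corollaries 3.2 and 3.4). The rule may decide when to make these pivots, which of the three criteria to use, and how to break ties.

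**Fairness and noise.** The same conclusion holds for rules that let every eligible variable enter within $n^\theta$ steps. It also holds for randomized rules that give every improving edge probability at least $n^{-\theta}$, or that take a uniformly random improving edge with probability $n^{-\theta}$ (Corollaries 3.2–3.4). Even the rule that follows a shortest improving path becomes superpolynomial under this noise.

**A separation from games.** In discounted Markov decision processes (MDPs) and turn-based games, any noise rate below $1/2$ is compatible with linearly many switches (Proposition 7.1). The lower bounds here therefore cannot be obtained from MDPs.

### 1.2 Related work

Exponential examples are due to Klee and Minty [14] for Dantzig's rule, Jeroslow [12] for greatest improvement, and Goldfarb and Sit [11] for steepest edge. Amenta and Ziegler [1] unify such examples as deformed products. The coordinates $z_j$ in Section 5 are coupled as in a Klee–Minty cube.

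The closest results are the bounds for combinations of rules in [9, 15]. Black [4] treats all shadow rules and steepest-edge rules for arbitrary norms. Disser, Loho, Maat, and Mosis [8] treat deterministic rules that see only certain rankings of the eligible variables. Each of these results restricts every pivot. At the other extreme, Kalai [13] shows that improving paths of quasi-polynomial length always exist, and Black and Steiner [5] study the complexity of finding shortest ones.

Friedmann, Hansen, and Zwick [10] prove a superpolynomial bound for Random-Edge, in which every pivot is random. The idea of protecting the higher bits of a counter by gadgets that the lower bits keep resetting comes from that line of work. It also yields the bounds for the fairness-based rules of Cunningham [2] and Zadeh [7]. The gates below differ from those gadgets because a few pivots can undo many.

Broder, Dyer, Frieze, Raghavan, and Upfal [6] exhibit three-dimensional polytopes of logarithmic height on which Random-Edge takes linearly many steps. The gate relies on the same contrast between short and long routes. Walks whose steps are shared between a controller and chance are studied on general graphs by Azar, Broder, Karlin, Linial, and Phillips [3].

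## 2 Linear programs and pivot rules

A linear program maximizes $c^\top v$ over $v\in\mathbb R^d$ subject to $n$ affine inequalities $g_i(v)\ge0$. It is *simple* if its feasible set is a polytope and exactly $d$ inequalities are tight at every vertex.

A pivot from a vertex $v$ to an adjacent vertex $v'$ *releases* the unique inequality $g_i$ that is tight at $v$ but not at $v'$. The slack of $g_i$ is the entering variable. The three *scores* of the pivot are its gain, reduced cost, and slope:

$$G=c^\top(v'-v),\qquad \frac{G}{g_i(v')},\qquad \frac{G}{\|v'-v\|_2}.$$

If $G>0$, the pivot is *improving* and $g_i$ is *eligible* at $v$. A *monotone path* consists of improving pivots. Greatest improvement, Dantzig's rule, and steepest edge maximize the three scores, respectively. An improving pivot is *greedy* if it maximizes at least one of them.

Fix an integer $r\ge1$. A *window* is a sequence of $r$ consecutive pivots of a monotone path.

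**Definition 2.1.** A window *neglects* an inequality $g$ if, before each pivot of the window,

- $g$ is eligible;
- the pivot releasing $g$ has larger reduced cost and larger slope than the pivot actually made; and
- the pivot releasing $g$ has larger gain than all $r$ pivots of the window combined.

A window that contains a greedy pivot neglects no inequality.

## 3 Exponential lower bounds for hybrid and noisy rules

**Theorem 3.1 (Short paths must neglect a variable).** For all integers $k\ge3$ and $r\ge1$, there is a simple linear program $\mathcal P_{k,r}$ with

$$d=4k-2,\qquad n=O\bigl(k^3r^4\log(kr)\bigr),$$

encoding length polynomial in $k$ and $r$, and a vertex $v_0$ with the following property. Every monotone path from $v_0$ to an optimum either has at least $2^k-1$ pivots or contains a window that neglects an inequality.

Sections 4 and 5 construct $\mathcal P_{k,r}$, and Section 6 proves the theorem. All runs below start at $v_0$.

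**Corollary 3.2 (Hybrid and fair rules).** A run on $\mathcal P_{k,r}$ makes at least $2^k-1$ pivots if either

(a) every window contains a greedy pivot, or

(b) no inequality is eligible before $r$ consecutive pivots without being released by one of them.

*Proof.* Each condition excludes neglect. ∎

**Corollary 3.3 (Noisy rules).** Let $0<\eta\le1$ and $r\ge3k/\eta$. Suppose that at each step, conditionally on the history, a randomized rule either makes a greedy pivot with probability at least $\eta$ or releases each eligible inequality with probability at least $\eta$. Then it makes at least $2^k-1$ pivots on $\mathcal P_{k,r}$ with probability at least $1-2^{-k}$.

*Proof.* Fix one of the first $2^k$ steps and one of the $d<4k$ inequalities tight at that step. While this inequality is eligible, each pivot is greedy or releases it with conditional probability at least $\eta$. The window starting at that step therefore neglects it with probability at most $(1-\eta)^r\le e^{-3k}$. A union bound gives failure probability at most $4k\,2^ke^{-3k}\le2^{-k}$. ∎

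A rule that takes a uniformly random improving edge with probability $p$ satisfies the hypothesis with $\eta=p/d$, whatever it does otherwise.

**Corollary 3.4 (Dependence on the number of inequalities).** For every $0<\theta<1/4$, there is an infinite family of linear programs with $n$ inequalities and encoding length polynomial in $n$ on which the following require $2^{n^{\Omega(1)}}$ pivots:

- every run satisfying (a) or (b) of Corollary 3.2 for windows of length at most $n^\theta$;
- with probability tending to one, every rule as in Corollary 3.3 with $\eta\ge n^{-\theta}/d$.

*Proof.* Choose an integer $C$ with $C-2>\theta(4C+4)$ and put $r=k^C$. For large $k$, $n\le k^{4C+4}$, and hence $r\ge3kd\,n^\theta$. A window that contains a shorter window satisfying (a) or (b) satisfies the same condition. Now apply Corollaries 3.2 and 3.3. ∎

## 4 A polyhedral gate

### 4.1 The gate mechanism

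A gate is a three-dimensional polyhedron with a central vertex $H$ and two mirror-image *wings*. The graph of one wing is shown below.

```
H --- s_1 --- s_2 --- ... --- s_L ------ binary tree of depth q
       |       |               |           /              \
 ---- w_1 --- w_2 --- ... --- w_L --- w_(L+1) --- ... --- w_ℓ --- A
```

The vertices $s_1,\dots,s_L$ form the *stem*, the vertices $w_1,\dots,w_\ell$ form the *rail*, and the edges $s_iw_i$ are the *rungs*.

When the objective favors this wing, the stem and the binary tree give a short route to $A$. Every rung, however, releases the same inequality and scores better than continuing along the stem. A path without neglect therefore drops to the rail near its beginning. When the objective turns against the wing, the tree edges lead back to $H$ in few steps from anywhere on the rail.

### 4.2 Construction by truncation

Fix positive integers $L$ and $q$, put $\ell=L+2^q$, and let $0<\delta<\ell^{-2}$. Start from

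$$U^0=\{(x,y,t):\ |x|\le2,\ \ 0\le y\le2,\ \ t\ge0,\ \ t\ge|x|+y-1\}.$$

The four inequalities that do not involve $t$ are *walls*, and the lower bounds on $t$ are *floors*. The vertices of $U^0$ are

$$H=(0,1,0),\quad E=(0,2,1),\quad V^\pm=(\pm1,0,0),\quad A^\pm=(\pm2,0,1),\quad B^\pm=(\pm2,2,3).$$

Its bounded edges are $HV^\pm$, $V^-V^+$, $V^\pm A^\pm$, $A^\pm B^\pm$, $B^\pm E$, and $EH$. Each of the four *corners* $A^\pm,B^\pm$ also has a ray in the direction of increasing $t$.

Define a binary tree of integer intervals with root $[0,\ell]$. For $1\le i\le L$, split $s_i=[i-1,\ell]$ into $[i-1,i]$ and $[i,\ell]$. Then bisect $[L,\ell]$ repeatedly. The leaves are $w_i=[i-1,i]$ for $1\le i\le\ell$, and each $i$ with $0<i<\ell$ splits exactly one interval. Put

$$Y[a,b]=\frac{(b-a)(b-a-1)}{\ell(\ell+1)}.$$

This number is less than one at the root, decreases strictly from parent to child, and vanishes exactly at the leaves.

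Set $f_0=0$ and $f_\ell=x+y-1$. When $i$ splits $[a,b]$, set

$$f_i=\frac{(b-i)f_a+(i-a)f_b}{b-a}+\delta(i-a)(b-i)\Bigl(1-\frac{y}{Y[a,b]}\Bigr).\tag{1}$$

The *gate* $U(L,q,\delta)$ is obtained from $U^0$ by adding the floors $t\ge f_i(x,y)$ and $t\ge f_i(-x,y)$ for $0<i<\ell$. For $0\le i\le \ell$, these two inequalities are called floor $i$ of the right wing and floor $i$ of the left wing.

**Lemma 4.1 (Geometry of the gate).** Exactly three inequalities are tight at each vertex of the gate. Its graph arises from that of $U^0$ by replacing $V^+$ with the right wing described below, and $V^-$ with its mirror image.

(a) The wing has one vertex for each interval $[a,b]$, with $y=Y[a,b]$. This vertex lies on floors $a$ and $b$. It also lies on floor $i$ if $i$ splits $[a,b]$, and on the wall $y\ge0$ if $[a,b]$ is a leaf.

(b) The *tree edges* join each interval to its children and join $H$ to $s_1$. The *rail edges* join $w_i$ to $w_{i+1}$. In addition, $w_1$ is adjacent to its mirror image and $w_\ell$ is adjacent to $A^+$.

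(c) At $H$ and at every vertex of the wing, the numbers $(x+y-1)/\delta$, $t/\delta$, and $(t-f_i)/\delta$ are independent of $\delta$ and have bit length polynomial in $\ell$.

(d) $w_i=\bigl(1+\delta\ell(2i-1-\ell),\,0,\,\delta i(i-1)\bigr)$, and $s_i$ has the same $t$-coordinate as $w_i$.

Appendix A proves the lemma. By (c), a tree edge directed away from $H$ has the form

$$(\Delta x,\Delta y,\Delta t)=(\pm D,-D,0)+O(\delta),\tag{2}$$

where $D>0$ is independent of $\delta$ and the sign is that of the wing. On a stem edge $s_is_{i+1}$,

$$D=\frac{2(\ell-i)}{\ell(\ell+1)}<\frac2\ell,\qquad \Delta t=2i\delta.\tag{3}$$

## 5 A binary counter of gates

### 5.1 Parameters and the linear program

Put

$$q=\lceil15\log_2(kr)\rceil,\qquad L=4kr(q+7),\qquad K=6kL,\qquad N=rK.$$

Let $q_2$ and $q_3=\dots=q_k$ be the least integers with

$$2^{q_2}\ge3rN,\qquad 2^{q_3}\ge4r\,2^{q_2}.\tag{4}$$

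Since $q+7\le15kr$ and $kr\ge3$,

$$2^{q_3}<48r^2N=1152\,k^2r^4(q+7)\le(kr)^{15}.\tag{5}$$

Hence $q_j\le q$ for all $j$. For a small rational $\varepsilon>0$, set

$$\Lambda=\varepsilon^{-k},\qquad \delta_j=\varepsilon^{k+j},\qquad Z_j=10^j\Lambda\qquad(1\le j\le k).$$

In the estimates of Sections 5 and 6, asymptotic notation refers to $\varepsilon\to0$ with $k$ and $r$ fixed. The relevant scales are

$$1\gg\Lambda\delta_2\gg\dots\gg\Lambda\delta_k\gg\delta_1\gg\delta_2\gg\dots\gg\delta_k.\tag{6}$$

The program has $k$ blocks. Block $1$, the *timer*, has variables $x_1,z_1$. For $j\ge2$, block $j$ is called *gate $j$* and has variables $x_j,y_j,t_j,z_j$. Write $u=(x_j,y_j)_{j\ge2}$ and $\ell_j=L+2^{q_j}$.

For $\chi\in\mathbb R^k$, put $p_j=(1+\chi_j)/2$ and $m_j=p_1+\dots+p_{j-1}$, and define

$$\begin{aligned}
\alpha_2&=4, & \beta_2&=-\tfrac32+12k(1-p_2),\\
\alpha_j&=4m_j-8kp_2, & \beta_j&=\tfrac12-2m_j+12k(1-p_j)\qquad(j\ge3).
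\end{aligned}\tag{7}$$

These coefficients are affine in $\chi$. Hence there are linear forms $\lambda_0,\dots,\lambda_k$, independent of $\varepsilon$, such that for all $\chi$,

$$\lambda_0(u)+\sum_{i=1}^k\chi_i\lambda_i(u)=\sum_{j=2}^k(\alpha_jx_j+\beta_jy_j).\tag{8}$$

Let $\phi(x)=\max_{-N\le i<N}\bigl((2i+1)x-i(i+1)\bigr)$, with $i$ ranging over integers. This function interpolates $x^2$ at the integers of $[-N,N]$. The program $\mathcal P_{k,r}$ is

$$\begin{aligned}
\text{maximize}\quad & z_k+\lambda_0(u)-(\Lambda-1)\sum_{j=2}^kt_j\\
\text{subject to}\quad & |x_1|\le N,\qquad |z_1|\le R_1:=Z_1-\lambda_1(u)-\delta_1\phi(x_1),\\
& (x_j,y_j,t_j)\in U(L,q_j,\delta_j) && (2\le j\le k),\\
& |z_j|\le R_j:=Z_j-z_{j-1}-\lambda_j(u)-\Lambda t_j && (2\le j\le k).
\end{aligned}$$

Reduced costs and slopes depend on scaling, which is fixed as follows.

- The $4N$ inequalities expressing $|z_1|\le R_1$ are divided by $\delta_1$.
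- In gate $j$, floors $0,\dots,\ell_j-1$ of both wings are divided by $\delta_j$. All other inequalities are left as written.
- The coordinates of the program are $x_j$, $y_j$, $t_j/\delta_j$, and $z_j/\Lambda^2$. Edge lengths are measured in these coordinates.

### 5.2 Vertices and local objectives

**Lemma 5.1 (Vertices).** The program is simple. Its vertices correspond to independent choices in the blocks:

- in the timer, an integer $x_1\in[-N,N]$ and a sign $\sigma_1$, with $z_1=\sigma_1R_1$;
- in gate $j$, either a vertex of $U(L,q_j,\delta_j)$ and a sign $\sigma_j$, with $z_j=\sigma_jR_j$, or a corner $(x_j,y_j)$ of $[-2,2]\times[0,2]$, with $z_j=R_j=0$.

Every feasible point satisfies $|z_j|\le R_j\le2Z_j$. Moreover, $R_1\ge\Lambda$, and $R_j\ge\Lambda$ whenever a floor of gate $j$ is tight.

*Proof.* For small $\varepsilon$, $|\lambda_j(u)|\le\Lambda$ on the feasible set. Since $t_j\ge0$ and $\phi\ge0$, induction gives $|z_j|\le R_j\le2Z_j$, so the feasible set is bounded. Clearly $R_1\ge\Lambda$. If a floor of gate $j$ is tight, then $t_j\le3$, and $R_j\ge Z_j-2Z_{j-1}-4\Lambda\ge\Lambda$.

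If both inequalities $\pm z_j\le R_j$ are tight, then $R_j=0$, so no floor and at most two walls of gate $j$ are tight. Otherwise at most one of them is tight, together with at most three walls and floors. Thus at most four inequalities are tight in each gate. Similarly, at most two are tight in the timer.

A vertex needs $4k-2$ tight inequalities, so equality holds in every block. This gives the listed choices. Conversely, each list of choices determines $u$, and then determines a unique feasible point block by block. ∎

A gate with $z_j=R_j=0$ is *on its ridge*. A vertex is *regular* if no gate is on its ridge. Every pivot changes the choice in one block, in one of the following ways.

- A *timer step* changes $x_1$ by one. A *crossing*, possible when $|x_1|=N$, reverses $\sigma_1$.
- A gate moves along a bounded edge of its polyhedron, or between adjacent corners on its ridge.
- A *climb* follows the ray from a corner to the ridge. A *descent* returns from the ridge to a corner, with either sign. By Lemma 5.1, both change $t_j$ by $\Theta(1)$.

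At a regular vertex, put $\chi_{k+1}=1$ and $\chi_j=-\sigma_j\chi_{j+1}$. Block $j$ is *pending* if $p_j=1$ and *done* if $p_j=0$. Reversing $\sigma_j$ complements $p_1,\dots,p_j$. If $j$ is the lowest pending block, this decreases the counter

$$\sum_{j=1}^kp_j2^{j-1}\tag{9}$$

by exactly one. At the initial vertex $v_0$, all blocks are pending, $x_1=0$, and every gate is at $H$.

**Lemma 5.2 (Local objectives).** Fix signs $\sigma_1,\dots,\sigma_k$. On the feasible points with $z_j=\sigma_jR_j$ for all $j$, the objective equals a constant plus

$$\chi_1\delta_1\phi(x_1)+\sum_{j=2}^k(\alpha_jx_j+\beta_jy_j+\kappa_jt_j),\qquad \kappa_j=1-\Lambda(1-\chi_j).\tag{10}$$

At a regular vertex, a crossing has gain $2\chi_1R_1$.

*Proof.* Substitute $\chi_{j+1}z_j=-\chi_jR_j$ into the objective for $j=k,k-1,\dots,1$, and use (8). Before the last substitution, $z_1$ has coefficient $\chi_2$. A crossing therefore gains $-2\sigma_1\chi_2R_1=2\chi_1R_1$. ∎

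A pending timer thus moves away from $0$ and then crosses. A done timer moves toward $0$ and has no improving pivot there. A pending gate has $\kappa_j=1$ and a done gate has $\kappa_j=1-2\Lambda$, so a climb from a regular vertex is improving exactly when the gate is pending.

By (7), at a regular vertex every gate has $|\alpha_j|+|\beta_j|\le21k$ and is of one of four types.

| Type | Condition | Coefficients |
|---|---|---|
| right | pending, and either $j=2$ or $p_2=0<m_j$ | $\beta_j\le-\frac32$ and $\alpha_j\ge2-\beta_j$ |
| left | pending, $j\ge3$, $p_2=1$ | $\beta_j\le-\frac32$ and $-\alpha_j\ge2-\beta_j$ |
| exit | pending, $j\ge3$, $m_j=0$ | $\alpha_j=0$ and $\beta_j=\frac12$ |
| done | $p_j=0$ | $\beta_j\ge\lvert\alpha_j\rvert+2$ |

A gate of type right or left *favors* the wing of that name.

**Lemma 5.3 (Orientations).**

(a) In type right, tree edges point away from $H$ in the right wing and toward $H$ in the left wing. Bounded edges with constant $y$ point toward larger $x$. The remaining bounded edges are directed $E\to H$ and $B^\pm\to A^\pm$. Type left is the mirror image.

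(b) In type exit, all tree edges point toward $H$, and $H\to E\to B^\pm$ are improving.

(c) In type done, all tree edges point toward $H$, and $A^\pm\to w_\ell$, $B^\pm\to A^\pm$, and $E\to H$ are improving.

In particular, every pending block has an improving pivot, and a done gate at $H$ has none.

*Proof.* By (2), a tree edge directed away from $H$ has gain $(\pm\alpha_j-\beta_j)D+O(\Lambda\delta_j)$. The table and (6) determine its sign. An edge with constant $y$ has $|\Delta t|\le|\Delta x|$, and the edges $HE$ and $A^\pm B^\pm$ have $\Delta x=0$ and $\Delta t=\Delta y$. These relations give (a) and (b). The non-tree edges listed in (c) decrease $t_j$ by $\Theta(1)$, so they gain $\Theta(\Lambda)$. ∎

### 5.3 Separation of scores

Call a pivot *slow* if it is a timer step or traverses a rail edge other than the last one, $w_{\ell-1}w_\ell$. Call it *major* if it is neither slow nor a move along a stem edge $s_is_{i+1}$.

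**Lemma 5.4 (Scores).** The following hold for improving pivots in block $j$ at a regular vertex.

(a) A tree edge has all three scores $\Omega(1)$.

(b) A stem edge has reduced cost $O(1)$, and its gain and slope are less than $1/r$.

(c) A rung $s_i\to w_i$ in a favored wing releases floor $\ell_j$. Its reduced cost is $\Omega(1/\delta_j)$, and its gain and slope exceed $2$.

(d) A slow pivot has all scores $O(\delta_j)$ in the timer or a pending gate, and $O(\Lambda\delta_j)$ in a done gate.

(e) Every improving pivot of the timer or a pending gate has all scores $\Omega(\delta_j)$.

(f) A done gate at $E$ or at a corner has a pivot with all scores $\Omega(\Lambda\delta_j)$.

*Proof.* The coordinates $z_i/\Lambda^2$ are $o(1)$ on the whole polytope. Apart from them, only coordinates of block $j$ change. Below, *slack* means the scaled slack of the released inequality after the pivot.

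(a) The gain is $\Omega(1)$ by the proof of Lemma 5.3. The slack and the length are $O(1)$ by Lemma 4.1(c).

(b) The edge $s_is_{i+1}$ releases floor $i-1$ or $i+1$, so the slack is a positive constant. By (3), the length is at least $2$ and the gain is at most $42k/\ell_j+o(1)$. This is less than $1/r$ because $\ell_j\ge18kr^2L$.

(c) By Lemma 4.1(a) and (c), the rung releases the unscaled floor $\ell_j$, with slack $\Theta(\delta_j)$. In (2), it has $D\ge(1-L/\ell_j)^2\ge1/2$, and $\Delta t=0$ by Lemma 4.1(d). Its gain is $(|\alpha_j|+|\beta_j|)D+o(1)\ge5D-o(1)$, and its length is $\sqrt2D+o(1)$.

(d) A slow rail edge releases a scaled floor, with constant positive slack. Its length is at least $2$ by Lemma 4.1(d). It has $\Delta y=0$ and $\Delta x,\Delta t=O(\delta_j)$, which bounds its gain. A timer step has gain $\Theta(\delta_1)$, slack $1$ or $2$, and length $1+o(1)$.

(e) Timer steps were just treated. A crossing has gain $2R_1$, slack $2R_1/\delta_1$, and length $o(1)$. In a pending gate, an improving rail edge has gain $\Theta(\delta_j)$, with slack and length $O(1)$. Every other improving pivot, including a climb, has gain $\Omega(1)$, with slack and length $O(1/\delta_j)$.

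(f) The non-tree edges in Lemma 5.3(c) gain $\Theta(\Lambda)$, release a wall, and have length $O(1/\delta_j)$. ∎

## 6 Paths without neglect

Throughout this section, fix a monotone path from $v_0$ to an optimum in which no window neglects an inequality. A window is *quiet* if all its pivots are slow. A *stage* is a maximal subpath whose vertices are all regular.

### 6.1 Pivots forced in a window

**Lemma 6.1.** Consider a window that starts at a regular vertex.

(a) If one gate is on the stem of its favored wing before every pivot of the window, then the window contains a major pivot.

(b) If the window is quiet, then at its first vertex no gate has an improving tree edge and every done gate is at $H$. Moreover, the lowest block with an improving pivot at that vertex moves during the window.

*Proof.* A window without major pivots has only regular vertices, and $\chi$ is constant along it.

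(a) Suppose that there is no major pivot. By Lemma 5.4(b) and (d), every pivot has reduced cost $O(1)$, and gain and slope below $1/r$. By Lemma 5.4(c), the window neglects floor $\ell_j$ of the favored wing.

(b) All pivots of the window have scores $o(1)$. A gate that is not on a rail does not move. A gate on a rail stays on that rail, where the tree edges all release the wall $y\ge0$ and are either all improving or all nonimproving. An improving tree edge would therefore give a neglected inequality, by Lemma 5.4(a).

It follows that no done gate is in a wing. All pivots of the window thus have scores $O(\delta_1)$. By Lemma 5.4(f) and (6), a done gate at $E$ or at a corner would give a neglected inequality. So every done gate is at $H$.

The lowest block $j$ with an improving pivot is therefore the timer or a pending gate. If it did not move, all pivots would occur in pending gates above $j$ and would have scores $O(\varepsilon\delta_j)$. Lemma 5.4(e) would again give a neglected inequality. ∎

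### 6.2 Delay in a gate

**Lemma 6.2 (Pivot counts).** A stage contains at most $2N$ timer steps, fewer than $L/r$ major pivots, and fewer than $K$ pivots that are not slow.

*Proof.* A stage contains at most one crossing, because the timer is done afterward. The crossing splits the stage into at most two parts with fixed local objectives. In each part, the timer makes at most $N$ steps and no gate repeats a vertex.

Within one part, the tree edges used in a wing lie on a single path between $H$ and a leaf. If they point toward $H$, then a gate inside the tree can only proceed to $H$, which is better than every vertex of the wing. If they point away from $H$, then the tree can be reentered only through $H$, which is worse than every vertex of the wing.

Such a path has fewer than $L$ stem edges and at most $q+2$ other edges. A gate has ten bounded edges that are neither tree edges nor slow. The number of major pivots is therefore at most

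$$2(k-1)\bigl(2(q+2)+10\bigr)+1<4k(q+7)=L/r.$$

There are fewer than $4kL$ stem pivots, and $4kL+L/r<K$. ∎

**Lemma 6.3 (The short route is unavailable).** Suppose that gate $j$ starts a stage at $H$ or in its left wing, and has type right during the first $\tau\le2^{q_j}$ pivots of the stage. After these pivots, it is at $H$ or in a wing. If it is on the right rail, it is at some $w_i$ with $i\le L+\tau$. The same holds with left and right exchanged.

*Proof.* By Lemma 5.3(a), the only improving edge that leaves $H$ and the wings is $w_\ell A^+$. The gate enters the right wing at $s_1$ or $w_1$.

To pass from $s_L$ into the bisected subtree, it would have to be on the stem before each of at least $L$ consecutive pivots. These pivots contain $L/r$ disjoint windows. Each contains a major pivot by Lemma 6.1(a), contradicting Lemma 6.2.

The gate can therefore join the right rail only at some $w_i$ with $i\le L$. From there it advances by at most one rail edge per pivot, and $L+\tau\le\ell_j$. ∎

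### 6.3 Passage over a ridge

**Lemma 6.4.** Suppose that gate $j$ climbs from a regular vertex at which it is the lowest pending block, every done gate is at $H$, and every other pending gate is on the rail of its favored wing. Then fewer than $N$ pivots precede the next climb or descent. Until then, the edges of all other blocks keep their orientations. The only improving descent reverses $\sigma_j$.

*Proof.* On the ridge, $\chi_{j+1}z_j=-\chi_jR_j$ holds for every value of $\chi_j$. The computation in Lemma 5.2 thus remains valid when $\chi_1,\dots,\chi_j$ are multiplied by $1-1/\Lambda$. This makes $\kappa_j=0$, changes each lower $\kappa_i$ to $2-2\Lambda$, and changes every $\alpha_i$ and $\beta_i$ by $o(1)$.

The other gates have type right, left, or done, so their orientations are unchanged. So is that of the timer. In particular, done gates remain at $H$. Slow pivots still have gain $O(\delta_1)$, constant slack, and length at least one, so their scores are $O(\delta_1)$.

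To evaluate a descent, apply (10) with the signs at its endpoint. The descent to the old sign has $\kappa_j=1$ and is not improving. The descent to the opposite sign has $\kappa_j=1-2\Lambda$. It always releases $\sigma_jz_j\le R_j$, has gain and slack $\Theta(\Lambda)$, and has length $O(1/\delta_j)$. Its scores are $\Omega(\Lambda\delta_j)$, so by (6) a quiet window would neglect that inequality.

Before the next climb or descent, the only pivots that are not slow are at most three moves on the ridge and at most two moves in each other gate, along $w_{\ell-1}w_\ell$ and $w_\ell A^\pm$. There are fewer than $K$ of these, and every window contains one. Hence there are fewer than $rK=N$ pivots. ∎

### 6.4 Proof of Theorem 3.1

Call the first vertex of a stage *ready* if the timer and gate $2$ are pending, gate $2$ is at $H$, and every other pending gate is at $H$ or in its right wing. The vertex $v_0$ is ready. The proof follows the two stages that come after a ready vertex.

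**First stage.** Gate $2$ has type right, and all other pending gates have type left. By Lemma 6.1(b), every window contains a pivot that is not slow, a timer step, or a slow pivot of gate $2$. Gate $2$ uses only its right rail. By Lemma 6.2, the number of such pivots is less than

$$K+2N+\ell_2\le3\cdot2^{q_2}.$$

The stage therefore has fewer than $3r2^{q_2}$ pivots. By (4) and Lemma 6.3, no pending gate $j\ge3$ reaches a corner. Since gate $2$ is pending, the stage does not end at an optimum. It must end with a climb of gate $2$.

Lemma 6.3, applied to gate $2$, now shows that the stage has at least $2^{q_2}\ge3rN$ pivots. Fewer than $K+2N\le3N$ of them are timer steps or are not slow. Some quiet window thus contains no timer step. By Lemma 6.1(b), at the start of this window:

- the timer has no improving pivot, so it is done and $x_1=0$;
- every done gate is at $H$;
- every pending gate $j\ge3$ is on its left rail, since $H$ and all other wing vertices have an improving tree edge.

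These properties persist until the climb, so Lemma 6.4 applies. Because $3r2^{q_2}+N\le2^{q_3}$, no other gate reaches a corner while gate $2$ is on its ridge. Gate $2$ therefore descends and becomes done. The timer becomes pending, still at $x_1=0$.

**Second stage.** All pending gates start on their left rails. They have type right until the timer crosses. Afterward the lowest pending gate $j^*$, if there is one, has type exit, and the other pending gates keep type right.

Every quiet window of this stage contains a timer step. Otherwise Lemma 6.1(b) would show that the timer is done and that $j^*$ moves in the window. But a gate of type exit has an improving tree edge at every rail vertex, which the same lemma excludes. By Lemma 6.2, the stage has fewer than $3rN$ pivots.

By Lemma 6.3, no gate climbs before the timer crosses. The crossing requires $N=rK$ timer steps, so a quiet window precedes it. At that window, gate $2$ and all other done gates are at $H$, and every pending gate is on its right rail.

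If no gate is pending, the crossing brings the counter (9) to zero. Otherwise the stage ends with a climb, and by Lemma 6.3 only $j^*$ can make it. Lemma 6.4 applies, and $3rN+N\le2^{q_3}$, so $j^*$ descends before another gate reaches a corner. All blocks below $j^*$ become pending, and the gates among them are at $H$. The pending gates above $j^*$ are on their right rails. The new vertex is ready.

**Counting.** By induction, every sign change along the path occurs in the lowest pending block and decreases (9) by one. The counter starts at $2^k-1$ and is zero at an optimum. The path therefore has at least $2^k-1$ pivots.

**Size.** The timer has $4N+2$ inequalities, and gate $j$ has $2\ell_j+7$. By (5), the total is $O(k^3r^4\log(kr))$.

It remains to fix $\varepsilon$. The constants in the estimates above come from $N$, $10^k$, the coefficients in (7), and the coordinates and slacks in Lemma 4.1. They all lie between $2^{-\mathrm{poly}(k,r)}$ and $2^{\mathrm{poly}(k,r)}$, and every $o(1)$ term is $O(\varepsilon)$. A value $\varepsilon=2^{-\mathrm{poly}(k,r)}$ therefore suffices, and the encoding length is polynomial. ∎

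**Remark 6.5.** Steepest edge is sometimes defined with the slack variables included in the norm. Multiplying all inequalities by a common small factor makes their contribution negligible and preserves all comparisons of reduced costs. Every comparison of slopes above holds with a factor of two to spare, so the theorem also holds for that definition.

## 7 Upper bounds for games and for longer windows

In a discounted turn-based game, single-switch strategy iteration changes the maximizer's action at one state to an action of positive advantage, and then recomputes the minimizer's best response. Transitions may be stochastic, and MDPs are the case without a minimizer.

**Proposition 7.1 (Games can be safeguarded).** Suppose that the maximizer controls $m$ states, and that a controller shares the switches with an arbitrary improving rule.

(a) If the controller chooses two of every three switches, it can reach an optimal strategy within $3m$ switches.

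(b) If each switch is independently left to the other rule with probability $p<1/2$, the controller can achieve at most $m/(1-2p)$ switches in expectation.

*Proof.* Fix an optimal strategy $\pi^*$. At every nonoptimal strategy $\pi$, some action of $\pi^*$ has positive advantage. This is standard; see [15, Lemma C.1] for the deterministic case. Otherwise the Bellman operator of $\pi^*$ would not increase any coordinate of the value vector of $\pi$. Iterating that monotone contraction would then show that $\pi$ is at least as good as $\pi^*$.

The controller always takes such an action, which decreases the Hamming distance to $\pi^*$ by one. Any other switch increases it by at most one. The distance is initially at most $m$. In (a), it falls in every group of three switches. In (b), it falls by at least $1-2p$ per switch in expectation. ∎

**Proposition 7.2 (A short path).** In $\mathcal P_{k,r}$, some monotone path from $v_0$ to an optimum has $O(kr\log(kr))$ pivots.

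*Proof.* Move gate $k$ through its left stem and binary tree to $w_\ell$ and then to $A^-$. Climb, and descend with the opposite sign. All blocks are now done. Return through the tree to $H$, where no improving pivot remains. The path has $2(L+q_k+3)$ pivots. ∎

A path shorter than $r$ contains no window. Extending Corollary 3.4 to any $\theta>1$ would therefore give polytopes whose shortest monotone paths to the optimum have superlinear length. Extending it to every $\theta$ would refute the monotone polynomial Hirsch conjecture.

## 8 Conclusion

The slowness of the greedy pivot rules cannot be repaired by interleaving them with a better rule. A polynomial pivot rule, if one exists, must on some programs pass over the same eligible variable for $n^{\Omega(1)}$ consecutive steps. It must do so although that variable is preferable by all three classical measures. Such a rule also cannot tolerate random pivots at rate $n^{-\theta}$ for any $\theta<1/4$.

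Three questions remain. Can the range $\theta<1/4$ be extended to $\theta<1$? Does the analogous bound hold for Bland's rule, whose fixed order does not separate tree edges from rail edges in this gate? Finally, is the threshold $1/2$ in Proposition 7.1 sharp for Dantzig's rule in deterministic discounted games?

## Appendix A. Proof of Lemma 4.1

Induction on (1) gives

$$f_i=\frac i\ell(x+y-1)+\delta h_i(y),\qquad h_i(0)=i(\ell-i),\tag{11}$$

where $h_i$ is affine and independent of $\delta$. In the wall $y=0$, floors $a$ and $b$ therefore meet at

$$x=1+\delta\ell(a+b-\ell).\tag{12}$$

This value lies in $(0,2)$ and increases with $a+b$.

**Parts (a) and (b).** Add the floors of the right wing one at a time, splitting parents before children. Suppose inductively that each current leaf $[a,b]$ corresponds to a vertex on floors $a$ and $b$ and on the wall $y=0$. Suppose also that two of its edges run in that wall to the neighboring vertices, and that the third leads to the vertex of its parent. Initially this holds for $[0,\ell]$ and $V^+$, with $H$ as the parent.

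Let $i$ split $[a,b]$, and let $v$ be the corresponding vertex. On the edge from $v$ to its parent, $t=f_a=f_b$, so (1) gives

$$f_i-t=\delta(i-a)(b-i)\bigl(1-y/Y[a,b]\bigr).$$

The new floor is thus violated at $v$. It meets this edge at height $y=Y[a,b]$, strictly before the parent. By (12), it also meets each of the two wall edges at an interior point.

An inequality that is violated at a simple vertex and meets its three edges at interior points cuts off that vertex alone and replaces it with a triangle. The vertices of this triangle lie on

- floors $a$, $i$, and $b$;
- floors $a$ and $i$ and the wall;
- floors $i$ and $b$ and the wall.

This continues the induction and preserves simplicity. The left wing is added in the same way, and by (12) the two wings do not meet on the edge $V^-V^+$.

**Part (c).** In the coordinates $\bigl((x+y-1)/\delta,\ y,\ t/\delta\bigr)$, the point $H$, the wall $y=0$, and the functions $(t-f_i)/\delta$ are independent of $\delta$, by (11). So are the vertices that they define.

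The coefficients of the $h_i$ are polynomially bounded in $\ell$. They have a common denominator dividing the product of $(b-a)(b-a-1)$ over all split intervals. This gives the bound on bit lengths.

**Part (d).** The formula for $w_i$ follows from (11) and (12). For the stem, put

$$\xi=\frac{x+y-1}{\ell}+\delta\bigl(\ell-(\ell+1)y\bigr),\qquad\text{so that}\qquad f_\ell=\ell\xi-\delta\ell^2+\delta\ell(\ell+1)y.$$

Then $f_i=i\xi-\delta i^2$ for $0\le i\le L$. This is clear for $i=0$. If it holds for $i-1$, the two terms of (1) with $[a,b]=[i-1,\ell]$ are

$$i\xi-\delta(i^2+\ell-i)+\frac{\delta\ell(\ell+1)y}{\ell-i+1}\qquad\text{and}\qquad\delta(\ell-i)-\frac{\delta\ell(\ell+1)y}{\ell-i+1},$$

and their sum is $i\xi-\delta i^2$. Along the rung $s_iw_i$, the equations $t=f_{i-1}=f_i$ therefore give $\xi=\delta(2i-1)$ and $t=\delta i(i-1)$. ∎
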